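# A short proof of the Wilks-type theorems for testing degree heterogeneity in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Wang and Yan (2025) established two Wilks-type results for the homogeneous null $H_0:\alpha_1=\cdots=\alpha_r$ in the $p_0$ model for directed networks. The normalized log-likelihood ratio statistic is asymptotically standard normal when $r$ increases, and the statistic itself is asymptotically $\chi^2_{r-1}$ when $r$ is fixed. We give a short, self-contained proof of both results. It treats the edge log-odds as a vector in a weighted Euclidean space and compares each maximum likelihood estimator with an orthogonal projection of the noise. No Fisher information matrix is inverted or approximated. The proof needs only $b_n^2=o(r)$ in the first case and $b_n^3=o(n)$ in the second, where $1/b_n$ is the smallest edge variance. Both conditions are weaker than the original ones. The same argument covers specified null hypotheses of increasing or fixed dimension.

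## 1 Introduction

The nodes of a directed network usually differ in how many edges they send and receive. The $p_0$ model describes this heterogeneity by giving node $i$ an outgoingness parameter $\alpha_i$ and a popularity parameter $\beta_i$. The edge indicators $a_{ij}$, $i\ne j$, are independent, with
$$
\mathbb P(a_{ij}=1)=\mu(\alpha_i+\beta_j),\qquad \mu(t)=\frac{\exp(t)}{1+\exp(t)}. \tag{1}
$$
This is the $p_1$ model of Holland and Leinhardt (1981) without reciprocity. Yan, Leng and Zhu (2016) proved consistency and asymptotic normality of its maximum likelihood estimator (MLE).

The theorem of Wilks (1938) does not apply here, because the number of parameters grows with the network. Yan et al. (2025) obtained Wilks-type theorems for the $\beta$-model and the Bradley–Terry model, and Pan, Wang and Yan (2025) extended their method to the $p_0$ model. That proof, the only one we know of, constructs approximate inverses of the full and restricted information matrices and compares them entry by entry. It then expands every coordinate of both MLEs and substitutes the results into the cubic and quartic terms of the likelihood.

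Our contribution is a proof that avoids these steps and gives the same conclusions under weaker conditions. It rests on three observations.

1. In the norm defined by the edge variances, the linearized MLE is an orthogonal projection $y$ of the noise. The exact MLE is within distance $4\|y^2\|$ of $y$, where $y^2$ is the entrywise square.
2. Consequently, twice the maximal gain in log-likelihood is $\|y\|^2+O_p(b_n)$. This holds on every linear submodel, so one calculation serves both MLEs and settles the case of increasing $r$.
3. For fixed $r$, subtracting the two likelihood equations leaves one bias term. It is negligible because the tested directions are concentrated on the edges of a few nodes.

The network structure enters only through the elementary inequality (4) below.

The general tools come from earlier work. The linear-subspace formulation and the use of fixed points in growing dimension go back to Haberman (1977), who treated the closely related Rasch model. Expansions about the linearized estimator were developed for robust regression by Portnoy (1985) and Mammen (1989), the latter under a bound on the diagonal of the hat matrix. Portnoy (1988) proved a Wilks-type theorem for $N$ identically distributed observations from a $p$-dimensional exponential family with $p^{3/2}/N\to0$. Chardon, Pathak and Zhivotovskiy (2026) showed that this scale is sharp for logistic regression with Gaussian design at the zero parameter. Our way of controlling the logistic remainder follows Bach (2010), and the cancellation in the cubic term was already exploited by Yan et al. (2025). Lemma 1 is a classical type of limit theorem for quadratic forms (Rotar', 1979; de Jong, 1987), which we prove by the replacement method of Lindeberg (1922). No result of these papers is assumed in our proofs.

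Section 2 states the theorems and Section 3 discusses their scope. Section 4 derives them from four lemmas, which are proved in Section 5.

## 2 Main results

Consider a directed graph without self-loops on the nodes $1,\ldots,n$, generated from (1). For identification set $\beta_n=0$, and let $\boldsymbol\theta=(\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_{n-1})^\top$. With $\pi_{ij}=\alpha_i+\beta_j$, the log-likelihood is
$$
\ell(\boldsymbol\theta)=\sum_{i\ne j}\big[a_{ij}\pi_{ij}-\log\{1+\exp(\pi_{ij})\}\big].
$$
The true parameter may depend on $n$, and all limits are taken as $n\to\infty$. At the true parameter, put
$$
v_{ij}=\operatorname{Var}(a_{ij})=\mu'(\pi_{ij}),\qquad b_n=\max_{i\ne j}v_{ij}^{-1},\qquad c_n=\min_{i\ne j}v_{ij}^{-1},
$$
so that $b_n\ge c_n\ge4$. Let $\widehat{\boldsymbol\theta}$ be the MLE, let $\widehat{\boldsymbol\theta}^0$ be the MLE under the null, and write
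$$
\Lambda_n=2\{\ell(\widehat{\boldsymbol\theta})-\ell(\widehat{\boldsymbol\theta}^0)\}.
$$
Each statement below includes the assertion that both MLEs exist and are unique with probability tending to one.

**Theorem 1.** *Suppose that $H_0:\alpha_1=\cdots=\alpha_r$ holds, where $2\le r\le n$.*

*(a) If $b_n^2=o(r)$, then $(2r)^{-1/2}(\Lambda_n-r)\xrightarrow{L}N(0,1)$.*

*(b) If $r$ is fixed and $b_n^3=o(n)$, then $\Lambda_n\xrightarrow{L}\chi^2_{r-1}$.*

Theorem 1 of Pan, Wang and Yan (2025) has the same conclusions under the respective conditions
$$
b_n^{15}/c_n^{12}=o\big(r^{1/2}/(\log n)^2\big), \tag{2}
$$
$$
b_n^{21}/c_n^{17}=o\big(n^{1/2}/(\log n)^{5/2}\big). \tag{3}
$$
Since $b_n\ge c_n$, condition (2) implies $b_n^6=o(r)$ and condition (3) implies $b_n^8=o(n)$. Their theorem is therefore contained in Theorem 1. When the parameters are bounded, part (a) allows $r$ to diverge arbitrarily slowly.

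The proof uses little about the form of the null, and it also gives the following result.

**Theorem 2.** *Suppose that the null consists of $k\ge1$ independent linear equations in $\boldsymbol\theta$, possibly with nonzero right-hand sides, and that it holds.*

*(a) If $b_n^2=o(k)$, then $(2k)^{-1/2}(\Lambda_n-k)\xrightarrow{L}N(0,1)$.*

*(b) If $k$ is fixed, the equations involve the parameters of a bounded number of nodes, and $b_n^3=o(n)$, then $\Lambda_n\xrightarrow{L}\chi^2_k$.*

**Remark 1.** For the specified null $H_0:\alpha_i=\alpha_i^0$, $i=1,\ldots,r$, part (a) contains Theorem 2 of Pan, Wang and Yan (2025). For fixed $r$, part (b) gives the limit $\chi^2_r$, whereas those authors conclude from an informal expansion and a simulation that no chi-square limit holds. The term they single out appears in $\widehat\alpha_i-\widehat\alpha_i^0$ and $\widehat\beta_j-\widehat\beta_j^0$ with opposite signs. It therefore cancels from the log-odds for $i>r$ and $j<n$. We have not rerun their simulation, but note that the algorithm printed in their supplement for this restricted MLE does not hold $\beta_n$ at zero.

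## 3 Discussion

The two parts of Theorem 1 hold for different reasons. In increasing dimension, the error of the quadratic approximation is small compared with the fluctuations of the statistic, whichever linear hypothesis is tested. In fixed dimension, the errors in the two maximized likelihoods must cancel, and this depends on the hypothesis. Remark 2 gives a single linear constraint on all nodes for which they do not cancel, so the restriction on the nodes in Theorem 2 (b) cannot simply be dropped. We do not claim that the conditions on $b_n$ are optimal.

## 4 Appendix

Throughout, the null is a true linear hypothesis with $k$ independent equations. In Theorem 1, $k=r-1$. Every case of the theorems implies $b_n^2=o(n)$, which we assume from now on. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ not depending on $n$.

**Arrays.** The letters $e,f$ denote ordered pairs of distinct nodes. For real arrays $x=(x_e)$ and $u=(u_e)$, define
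$$
\langle x,u\rangle=\sum_e v_ex_eu_e,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_\infty=\max_e|x_e|.
$$
Orthogonality and gradients refer to this inner product. Products and powers of arrays are entrywise, and $1_S$ is the indicator array of a set $S$ of pairs.

Let $\mathcal M$ be the space of arrays of the form $x_{ij}=s_i+t_j$. Given a nonempty set $J$ of nodes, we can arrange that $\sum_Js_i=\sum_Jt_i$ by adding a constant to $s$ and subtracting it from $t$. Then
$$
\begin{aligned}
\sum_{i,j\in J,\ i\ne j}x_{ij}^2
&=(|J|-1)\sum_J(s_i^2+t_i^2)+2\Big(\sum_Js_i\Big)^2-2\sum_Js_it_i\\
&\ge(|J|-2)\sum_J(s_i^2+t_i^2).
\end{aligned}\tag{4}
$$
Take $J=\{1,\ldots,n\}$ and use $x_{ij}^2\le2(s_i^2+t_j^2)$ and $v_e\ge1/b_n$. This gives
$$
\|x\|_\infty\le\sqrt h\,\|x\|\quad\text{for }x\in\mathcal M,\qquad\text{where } h=\frac{2b_n}{n-2}. \tag{5}
$$
Note that $nh\lesssim b_n$, $hb_n\to0$ and $nh^2\to0$. We take $n$ so large that $h\le1$.

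By (4) and the constraint $\beta_n=0$, the map $\boldsymbol\theta\mapsto(\alpha_i+\beta_j)$ is a linear bijection onto $\mathcal M$. Let $\pi$ be the true array of log-odds. The null then corresponds to $\pi+\mathcal M_0$, where $\mathcal M_0\subset\mathcal M$ is a nonrandom subspace of codimension $k$. Let $P$ and $P_0$ be the orthogonal projections onto $\mathcal M$ and $\mathcal M_0$. Their difference $Q=P-P_0$ is an orthogonal projection of rank $k$.

**The likelihood.** Put $\bar a_e=a_e-\mu(\pi_e)$ and $z_e=\bar a_e/v_e$. Moving the log-odds from $\pi$ to $\pi+x$ changes the log-likelihood by the strictly concave function
$$
L(x)=\langle z,x\rangle-\tfrac12\|x\|^2-R(x), \tag{6}
$$
where
$$
R(x)=\sum_ev_e\int_0^{x_e}\rho_e(t)\,dt,\qquad \rho_e(t)=\frac{\mu(\pi_e+t)-\mu(\pi_e)}{v_e}-t.
$$
Thus $\Lambda_n=2\max_{\mathcal M}L-2\max_{\mathcal M_0}L$, and the gradient of $R$ is the array $\rho(x)=(\rho_e(x_e))$.

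The identities $\mu''=\mu'(1-2\mu)$ and $\mu'''=\mu'(1-6\mu')$ show that $|\mu''|\le\mu'$ and $|\mu'''|\le\mu'$. In particular, $\mu'(\pi_e+t)/v_e$ lies between $\exp(-|t|)$ and $\exp(|t|)$. Put $\tau_e=1-2\mu(\pi_e)\in[-1,1]$. Then, uniformly in $e$ and $|t|\le1$,
$$
|\rho_e'(t)|\le2|t|,\qquad|\rho_e(t)|\le t^2,\qquad\rho_e(t)=\tfrac12\tau_et^2+O(|t|^3). \tag{7}
$$

In Lemmas 1–3, $\mathcal U$ is any nonrandom subspace of $\mathcal M$, $\Pi$ is the orthogonal projection onto $\mathcal U$, and $y=\Pi z$. The first lemma supplies both limiting distributions.

**Lemma 1.** *Let $d=\dim\mathcal U\ge1$. If $d$ is fixed, then $\|y\|^2\xrightarrow{L}\chi^2_d$. If $d\to\infty$, then $(2d)^{-1/2}(\|y\|^2-d)\xrightarrow{L}N(0,1)$.*

### 4.1 Proofs for Theorem 1 (a)

We use moment bounds for $y$ and a lemma that places the MLE near $y$.

**Lemma 2.** *We have $\max_e\mathbb Ey_e^4\lesssim h^2$, and*
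$$
\|y\|_\infty=o_p(1),\qquad\|y^2\|^2=O_p(b_n),\qquad\langle\tau,y^3\rangle=O_p(b_n).
$$

**Lemma 3.** *Let $\eta=4\|y^2\|$ and $\mathcal B=\{x\in\mathcal U:\|x-y\|\le\eta\}$. Then $\sup_{x\in\mathcal B}\|x\|_\infty=o_p(1)$. With probability tending to one, $\|\rho(x)\|\le\eta$ for all $x\in\mathcal B$, and $L$ has a unique maximizer $\delta$ over $\mathcal U$, which lies in $\mathcal B$ and satisfies*
$$
\delta=\Pi\{z-\rho(\delta)\}. \tag{8}
$$

*Proof of Theorem 1 (a).* We work on the event in Lemma 3. Since $\langle z,\delta\rangle=\langle y,\delta\rangle$, completing the square in (6) gives
$$
2L(\delta)=\|y\|^2-\|\delta-y\|^2-2R(\delta).
$$
Here $\|\delta-y\|\le\eta$. The gradient of $R$ has norm at most $\eta$ on the convex set $\mathcal B$, so $|R(\delta)-R(y)|\le\eta^2$. When $\|y\|_\infty\le1$, (7) gives $R(y)=\frac16\langle\tau,y^3\rangle+O(\eta^2)$. Hence, by Lemma 2,
$$
2\max_{\mathcal U}L=\|\Pi z\|^2+O_p(b_n).
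$$
Applying this to $\mathcal U=\mathcal M$ and $\mathcal U=\mathcal M_0$ and subtracting, we obtain
$$
\Lambda_n=\|Qz\|^2+O_p(b_n).
$$
If $b_n^2=o(k)$, then $k\to\infty$ and the error is $o_p(\sqrt k)$. Lemma 1, applied to the range of $Q$, yields $(2k)^{-1/2}(\Lambda_n-k)\xrightarrow{L}N(0,1)$. For $k=r-1$, replacing $k$ by $r$ does not change the limit. $\square$

### 4.2 Proofs for Theorem 1 (b)

Let $I$ consist of node $n$ and the nodes whose parameters appear in the null. In Theorem 1, $I=\{1,\ldots,r\}\cup\{n\}$. The size $m=|I|$ is bounded. Let $S$ be the set of pairs with at least one endpoint in $I$, so that $|S|\le2mn$. The next lemma says that $Qx$ depends little on the entries of $x$ outside $S$.

**Lemma 4.** *For all large $n$ and every array $x$,*
$$
\|Qx\|\le\|x1_S\|+\sqrt{mh}\,\|x\|.
$$

*Proof of Theorem 1 (b).* Let $\delta$ and $\delta^0$ be the maximizers over $\mathcal M$ and $\mathcal M_0$ given by Lemma 3. Put $\Delta=\delta-\delta^0$ and $\varepsilon=\max(\|\delta\|_\infty,\|\delta^0\|_\infty)$. Then $\varepsilon=o_p(1)$, and we may assume $\varepsilon\le1$.

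Step 1. We reduce $\Lambda_n$ to a squared projection. The derivative of $L$ at $\delta$ in the direction $\Delta$ is zero. By Taylor's theorem and (7), for some $\tilde x$ on the segment from $\delta$ to $\delta^0$,
$$
\Lambda_n=\sum_ev_e\{1+\rho_e'(\tilde x_e)\}\Delta_e^2=\{1+O(\varepsilon)\}\|\Delta\|^2.
$$
Subtracting the two instances of (8) gives
$$
\Delta=Q\{z-\rho(\delta)\}-P_0\{\rho(\delta)-\rho(\delta^0)\}.
$$
By (7), the last term has norm at most $2\varepsilon\|\Delta\|$. Therefore
$$
\Lambda_n=\{1+o_p(1)\}\,\|Qz-Q\rho(\delta)\|^2. \tag{9}
$$

Step 2. We show that $\|Q\rho(\delta)\|=o_p(1)$. Let $y=Pz$ and $\eta=4\|y^2\|$. By (7), $|\rho(\delta)|\le2y^2+2(\delta-y)^2$ entrywise. By (5) and Lemma 3, $\|(\delta-y)^2\|\le\sqrt h\,\eta^2$ and $\|\rho(\delta)\|\le\eta$. Lemma 4 now gives
$$
\|Q\rho(\delta)\|\le2\|y^21_S\|+2\sqrt h\,\eta^2+\sqrt{mh}\,\eta.
$$
By Lemma 2, $\mathbb E\|y^21_S\|^2\lesssim nh^2\to0$ and $\eta^2=O_p(b_n)$. The last two terms are thus $O_p\{(b_n^3/n)^{1/2}\}=o_p(1)$, which proves the claim.

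Lemma 1 gives $\|Qz\|^2\xrightarrow{L}\chi^2_k$. Together with (9) and Step 2, this shows that $\Lambda_n\xrightarrow{L}\chi^2_k$. Taking $k=r-1$ finishes the proof. $\square$

### 4.3 Proofs for Theorem 2

Sections 4.1 and 4.2 treat a general linear null and substitute $k=r-1$ only at the end. They therefore prove parts (a) and (b) of Theorem 2 as well. $\square$

**Remark 2.** Equation (9) holds for any true linear null. Suppose that all $\alpha_i$ equal a fixed $\alpha\ne0$ and all $\beta_j$ are zero, so that $v_e=v$ and $\tau_e=\tau\ne0$ are constants. Test the single equation $\sum_{i\ne j}(\alpha_i+\beta_j)=n(n-1)\alpha$. The range of $Q$ is spanned by the unit array $q$ with entries $\{n(n-1)v\}^{-1/2}$, and $\langle q,z\rangle$ is a standardized binomial variable. Lemmas 1–3 give $\|\delta\|^2/(2n)\to1$ in probability. By (7),
$$
\langle q,\rho(\delta)\rangle=\frac{\{\tau/2+o_p(1)\}\|\delta\|^2}{\{n(n-1)v\}^{1/2}}=\frac{\tau}{\sqrt v}+o_p(1).
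$$
Thus $\Lambda_n$ has a noncentral $\chi^2_1$ limit, with noncentrality $\tau^2/v$.

## 5 Proofs of the supporting lemmas

Put $g_e=\Pi(1_{\{e\}}/v_e)$ and $\sigma_e=\|g_e\|$. For every array $x$,
$$
(\Pi x)_e=\langle x,g_e\rangle,\qquad \Pi x=\sum_ev_ex_eg_e. \tag{10}
$$
In particular $\sigma_e^2=(g_e)_e$, which is at most $\sqrt h\,\sigma_e$ by (5). Also, $v_e\sigma_e^2$ is the $e$th diagonal entry of $\Pi$. Hence
$$
\sigma_e^2\le h,\qquad\sum_ev_e\sigma_e^2=\dim\mathcal U\le2n. \tag{11}
$$

### 5.1 Proof of Lemma 1

By (10), $y=\sum_e\bar a_eg_e$. Let $\xi_e\sim N(0,v_e)$ be independent of each other and of the graph, and put $y^*=\sum_e\xi_eg_e$. For $u\in\mathcal U$ we have $\langle y^*,u\rangle=\sum_e\xi_eu_e\sim N(0,\|u\|^2)$. Thus $y^*$ is a standard normal vector in $\mathcal U$, and $\|y^*\|^2\sim\chi^2_d$.

Fix a bounded function $\phi$ with three bounded continuous derivatives, and let $F(x)=\phi\{(\|x\|^2-d)/\sqrt{2d}\}$. Both assertions follow once we show that
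$$
|\mathbb EF(y)-\mathbb EF(y^*)|\lesssim\sqrt h\quad\text{uniformly in }d. \tag{12}
$$

Replace $\bar a_e$ by $\xi_e$ one pair at a time, ignoring pairs with $\sigma_e=0$. At the step for $e$, the other terms sum to $Y=\sum_{f\ne e}\zeta_fg_f$, where each $\zeta_f$ is $\bar a_f$ or $\xi_f$. In either case $\zeta_f$ has mean zero and variance $v_f$, and $\mathbb E|\zeta_f|^j\lesssim v_f$ for $3\le j\le6$. Let $u=g_e/\sigma_e$ and $B=\langle Y,u\rangle=\sum_{f\ne e}\zeta_fu_f$. By independence and (5),
$$
\mathbb EB^4\lesssim\|u\|^4+\sum_fv_fu_f^4\le1+h.
$$
Set $G(t)=F(Y+tg_e)$. Since $\|Y+tg_e\|^2=\|Y\|^2+2t\sigma_eB+t^2\sigma_e^2$, the chain rule gives
$$
|G'''(t)|\lesssim\frac{\sigma_e^3|B+t\sigma_e|^3}{d^{3/2}}+\frac{\sigma_e^3|B+t\sigma_e|}{d}\lesssim\frac{\sigma_e^3}{d}(1+|B|+|t|)^3.
$$
The variables $\bar a_e$ and $\xi_e$ are independent of $Y$ and have the same first two moments. A second-order Taylor expansion of $G$ at zero therefore gives $|\mathbb EG(\bar a_e)-\mathbb EG(\xi_e)|\lesssim v_e\sigma_e^3/d$. By (11), $\sum_ev_e\sigma_e^3/d\le\sqrt h$, which proves (12). $\square$

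### 5.2 Proof of Lemma 2

We use the moment–cumulant formula: $\mathbb E(X_1\cdots X_j)$ is the sum, over all partitions of $\{1,\ldots,j\}$, of the products of the joint cumulants of the blocks. For centered variables, partitions with a singleton block contribute zero.

For $2\le j\le8$, the $j$th cumulant of $\bar a_f$ is $O(v_f)$, because $\mathbb E|\bar a_f|^l\le v_f$ for all $l\ge2$. By (10), $y_e=\sum_f\bar a_f(g_e)_f$. Independence and multilinearity give
$$
|\operatorname{cum}(y_{e_1},\ldots,y_{e_j})|\lesssim\sum_fv_f\prod_{l=1}^j|(g_{e_l})_f|\le h^{j/2-1}\sigma_{e_1}\cdots\sigma_{e_j}. \tag{13}
$$
The last step uses the Cauchy–Schwarz inequality for two factors and (5) for the others. It follows that $\mathbb Ey_e^4\lesssim\sigma_e^4\le h^2$ and $\mathbb Ey_e^8\lesssim h^4$. Hence, by (11),
$$
\mathbb E\|y\|_\infty^8\lesssim n^2h^4\to0,\qquad\mathbb E\|y^2\|^2\lesssim\sum_ev_e\sigma_e^4\le2nh\lesssim b_n.
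$$

For the cubic term, let $K_{ef}=\mathbb E(y_ey_f)=\langle g_e,g_f\rangle=(g_e)_f$. Then $|K_{ef}|\le h$ and $\sum_fv_fK_{ef}^2=\sigma_e^2$. In the sixth moment below, we separate the fifteen partitions into pairs and bound the others by (13):
$$
\mathbb E(y_e^3y_f^3)=9\sigma_e^2\sigma_f^2K_{ef}+6K_{ef}^3+O(h\sigma_e^3\sigma_f^3).
$$
Multiply by $v_ev_f\tau_e\tau_f$ and sum over $e$ and $f$. By (10) and (11), the three resulting sums are controlled by
$$
\sum_{e,f}v_ev_f\tau_e\tau_f\sigma_e^2\sigma_f^2K_{ef}=\|\Pi(\tau\sigma^2)\|^2\le\sum_ev_e\sigma_e^4\le2nh,
$$
$$
\sum_{e,f}v_ev_f|K_{ef}|^3\le h\sum_ev_e\sigma_e^2\le2nh,\qquad h\Big(\sum_ev_e\sigma_e^3\Big)^2\le(2nh)^2.
$$
Thus $\mathbb E\langle\tau,y^3\rangle^2\lesssim b_n^2$. The three stochastic bounds now follow from Markov's inequality. $\square$

### 5.3 Proof of Lemma 3

For $x\in\mathcal B$, (5) gives $\|x-y\|_\infty\le\sqrt h\,\eta$. By Lemma 2 and $hb_n\to0$,
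$$
\sup_{x\in\mathcal B}\|x\|_\infty\le\|y\|_\infty+\sqrt h\,\eta=o_p(1).
$$
Work on the event $\|y\|_\infty+\sqrt h\,\eta\le1/4$. For $x\in\mathcal B$, (7) gives
$$
\|\rho(x)\|\le\|x^2\|\le2\|y^2\|+2\|x-y\|_\infty\|x-y\|\le\frac\eta2+\frac\eta2=\eta.
$$
So the continuous map $x\mapsto y-\Pi\rho(x)$ sends the closed ball $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\delta$, which is a solution of (8). Equation (8) says that the gradient $z-\delta-\rho(\delta)$ of $L$ at $\delta$ is orthogonal to $\mathcal U$. Since $L$ is strictly concave, $\delta$ is its unique maximizer over $\mathcal U$. $\square$

### 5.4 Proof of Lemma 4

Let $q$ be a unit vector in the range of $Q$, and let $J$ be the complement of $I$. Write $q_{ij}=s_i+t_j$ with $\sum_Js_i=\sum_Jt_i$. Let $u\in\mathcal M$ be the array obtained by replacing $s_i$ and $t_i$ with zero for all $i\in I$. Adding $u$ to $\pi$ changes neither $\beta_n$ nor any parameter in the null. Hence $u\in\mathcal M_0$ and $\langle q,u\rangle=0$. Since $u=q$ outside $S$,
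$$
\|q1_{S^c}\|^2=-\langle q,u1_S\rangle\le\|u1_S\|.
$$
On $S$, the entry $u_{ij}$ equals $s_i$ if $i\in J$, equals $t_j$ if $j\in J$, and is zero otherwise. By (4) and $1/b_n\le v_e\le1/4$, for large $n$,
$$
\|u1_S\|^2\le\frac m4\sum_J(s_i^2+t_i^2)\le\frac{mb_n}{4(n-m-2)}\|q1_{S^c}\|^2\le mh\,\|q1_{S^c}\|^2.
$$
The two displays give $\|q1_{S^c}\|\le\sqrt{mh}$. Therefore
$$
\langle q,x\rangle=\langle q,x1_S\rangle+\langle q1_{S^c},x\rangle\le\|x1_S\|+\sqrt{mh}\,\|x\|.
$$
Taking the supremum over $q$ proves the lemma. $\square$
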